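# Learning From Contours Alone: Dimension-Free Minimax Regret for Generalized Global Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the generalized global bandit model, the reward of each of $K$ arms is a weighted sum of separately observed sub-rewards, whose means are known functions of an unknown parameter. Existing guarantees for this model need Hölder conditions and grow polynomially with $K$. We ask what can be guaranteed from the contours of these functions alone. The answer depends on a combinatorial quantity $s$, the contour number. We give a policy with regret $O(\sqrt{s\ln(2s)\,T\ln K})$ over $T$ slots, even with switching costs. This bound does not depend on the parameter dimension, the number of sub-rewards, or any smoothness constant. For given weights, order $\sqrt{sT}$ is unavoidable for every contour system with $s\ge3$. For monotone sub-rewards of a scalar parameter, and for arm-independent contours in any dimension, the minimax regret is $\Theta(\sqrt{T\ln K})$, the full-information rate. We also find the sharp rate when the parameter varies arbitrarily and sub-rewards are observed exactly, and we apply the results to cellular coverage optimization.**

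***Index Terms*—Multi-armed bandit, minimax regret, decomposed feedback, star number, coverage optimization.**

## I. Introduction

A small base station must choose a transmit power that covers its intended users without disturbing nearby macrocell users. Shen, Zhou, Tekin, and van der Schaar [1] modeled this task as a generalized global bandit (GGB). Power levels are arms, coverage and leakage are observed separately, and both are known functions of an unknown deployment parameter. Their policies recover the parameter by inverting these functions or intersecting their contours, and achieve bounded regret.

That analysis requires every arm to respond to every change of the parameter at a guaranteed rate. Actual coverage saturates: once a power level covers everyone, it says little more about the deployment. Moreover, even with a scalar parameter, the bound of [1, Theorem 1] grows like $JK^{1+4\gamma_1}$, where $J$ is the number of sub-rewards and $\gamma_1>1$ is a Hölder exponent.

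We therefore ask: *how much regret is unavoidable if the contours are kept and all assumptions on slopes are dropped?* The parameter may now be unidentifiable, and the total reward may single out one arm while being equal on all others. Nevertheless, the contours can make bandit feedback as useful as observing every arm. We prove the following results.

- We define the contour number $s$ of an arbitrary GGB model. One policy has regret and number of switches $O(\sqrt{s\ln(2s)\,T\ln K})$, together with a logarithmic gap-dependent bound (Theorem 1).
- The contour number is the right quantity for every contour system, up to logarithms and a factor depending on the weights (Theorem 2). The factor $\sqrt{\ln K}$ is also necessary (Theorem 3).
- The scalar model of [1] has minimax regret $\Theta(\sqrt{T\ln K})$. This rate persists in any dimension if the arms share their contours. It becomes $\Theta(\sqrt{KT})$ if only the total reward is observed, or if straight contours in the plane may tilt from arm to arm (Corollary 1).
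- With shared contours, exact observations, and an arbitrarily varying parameter, the minimax regret for large $K$ is $\Theta(T^{2/3}(\ln K)^{1/3})$ (Theorem 4).

Section II reviews earlier work. Section III contains the policies and their analysis, Section IV returns to coverage optimization, and Section V concludes.

## II. Related Work

### A. Global and Structured Bandits

Atan *et al.* [2] treat one monotone reward per arm. Their greedy policy has worst-case regret $O(K^{\gamma/2}T^{1-\gamma/2})$, where $\gamma\le1$ is a product of Hölder exponents. Lattimore and Munos [3] give conditions for bounded regret, and show that logarithmic growth can be unavoidable when a reward function has flat parts. Slivkins *et al.* [4] characterize when greedy play succeeds. Our concern is the worst-case dependence on $K$, $J$, and the dimension.

### B. General Complexity Measures

The eluder dimension [5] is already of order $K$ for $K$ step functions of a scalar. The closest general result is due to Foster *et al.* [6], who bound the decision-estimation coefficient by a scale-sensitive version [7] of the star number of Hanneke and Yang [8]. Our contour number is an ordinal form of the star number, computed separately for each sub-reward.

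The resulting regret bounds in [6] contain logarithms of $T$ and the log-covering number of the model class. The latter is at least linear in $J$ when each sub-reward has its own parameter. Variants that replace this term by $\ln K$ use the convex hull of the class [9], [10]. Remark 1 below shows that this hull can contain the standard hard $K$-armed instances, even for scalar monotone models. Theorem 1 needs neither a covering number nor convexification.

### C. Decomposed and Ordered Feedback

Decomposed feedback has been studied for Gaussian processes [11]. For monotone stochastic optimization with semi-bandit feedback, recent bounds grow as the square root of the dimension [12], [13]. The exponent $2/3$ is known for posted pricing [14], which is a special case of Theorem 4. Zuo [15] shows that ordered experts with losses of bounded variation still have regret $\Theta(\sqrt{KT})$ under one-point feedback.

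### D. Sources of the Techniques

The exchangeability argument in Lemma 1 is the sampling lemma of [16], used with the star number in [17]. Weight doubling follows Clarkson [18], and phased elimination follows [19]. Our additions are sampling at several resolutions and a median for each sub-reward, which together remove all dependence on $J$. The lower bounds combine noisy binary search [20] with a direct-sum argument in the spirit of [21]. The estimator in Theorem 4 is related to smoothing [22], but smooths in a coordinate defined by the current sampling distribution.

## III. Contour Number and Learning Policies

### A. The Baseline Formulation

Let $\mathcal K=\{1,\dots,K\}$, with $K\ge2$, and let $\Theta$ be any set. The mean reward of arm $k$ is
$$\mu_k(\theta)=\sum_{j=1}^J\alpha_j\mu_{j,k}(\theta),$$
with known sub-functions $\mu_{j,k}:\Theta\to[0,1]$ and known weights $\alpha_j\ge0$ summing to one. A negative weight can be removed by replacing $\mu_{j,k}$ with $1-\mu_{j,k}$ and rescaling.

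Playing arm $k$ reveals a fresh independent vector $(X^1,\dots,X^J)\in[0,1]^J$ from a fixed law with means $\mu_{j,k}(\theta_*)$. Its coordinates may be dependent. The forecaster knows $T$ but not $\theta_*$, and its regret is
$$\mathsf{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\max_k\mu_k(\theta_*)-\mu_{I_t}(\theta_*)\Big),$$
where $I_t$ is the arm played in slot $t$. Let $\Delta\ge0$ be the gap between the two largest arm means. All implied constants, and the constants $c,c_0,C>0$, are absolute.

*Definition 1:* A finite set $S\subseteq\Theta$ is *$j$-isolated* if each $\theta\in S$ has an arm $k$ such that $\theta$ is the unique maximizer or the unique minimizer of $\mu_{j,k}$ on $S$. Let $s_j$ be the largest size of such a set. The *contour number* is
$$s=\sum_j\alpha_js_j.$$

Thus each point of $S$ can be cut off from the others by one contour. An arm isolates at most two points, so $1\le s_j\le2K$. A *relabeling* replaces each $\mu_{j,k}$ by $h_{j,k}\circ\mu_{j,k}$, where $h_{j,k}:[0,1]\to[0,1]$ is strictly monotone. It changes neither the contours nor $s$.

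The model has *common contours* if, for each $j$, there is a function $\varphi_j:\Theta\to\mathbb R$ such that every $\mu_{j,k}$ is a monotone function of $\varphi_j$. Flat parts and jumps are allowed, and the direction may depend on $k$. The scalar model of [1] has this property with $\varphi_j(\theta)=\theta$.

*Proposition 1:* Fix $j$.

1) If each $\mu_{j,k}$ is a monotone function of one of $n$ fixed real functions on $\Theta$, then $s_j\le2n$. In particular, common contours give $s\le2$.
2) If $\Theta=[0,1]^2$ and $\mu_{j,k}$ is strictly monotone in $\theta_1\cos a_k+\theta_2\sin a_k$, with distinct $a_k\in(0,\pi/2)$, then $s_j\ge K$.

*Proof:* In the first case, every isolated point uniquely maximizes or minimizes one of the $n$ functions on $S$. In the second, the points $(\cos a_k,\sin a_k)$ form a $j$-isolated set. ∎

### B. Arbitrary Contours and Switching Costs

*1) Model and Algorithm:* The basic operation is a *sweep*. It takes a distribution $p$ on the arms and an accuracy $\varepsilon=2^{-b}$, where $b\ge1$ is an integer. For each level $\ell=0,\dots,L=\lceil b/3\rceil$, put
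$$m_\ell=\lceil s\rceil8^\ell,\qquad r_\ell=4^\ell\varepsilon,\qquad n_\ell=\left\lceil\frac{\ln(2^{\ell+18}m_\ell)}{2r_\ell^2}\right\rceil.$$
At level $\ell$, draw $m_\ell$ arms independently from $p$, and play each for a block of $n_\ell$ slots. A block with arm $I$ and sample means $\bar X^j$ defines, for each $j$, the thickened contour
$$\{\theta:|\mu_{j,I}(\theta)-\bar X^j|<r_\ell\}.\tag{1}$$
Let $V_j$ be the intersection of these sets over all blocks of the sweep. Define
$$U_{j,k}=\sup_{V_j}\mu_{j,k},\qquad w_{j,k}=U_{j,k}-\inf_{V_j}\mu_{j,k},\qquad W_k=\sum_j\alpha_jw_{j,k}.$$
If $V_j$ is empty, set $U_{j,k}=w_{j,k}=0$.

Algorithm 1 repeats sweeps, moving probability toward the arms whose width $W_k$ is large. Algorithm 2 uses the resulting estimates to eliminate arms. Write $\sigma=s\ln(2s)$ and $a=4001$. The constants are not optimized.

**Algorithm 1: Estimation.** The inputs are $A\subseteq\mathcal K$, $\varepsilon=2^{-b}$, and $\delta\in(0,1)$.

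1. Let $\tau$ be the least odd integer with $\tau\ge16\ln(2K^2/\delta)$. Set $z_k=0$ for $k\in A$.
2. Repeat $\tau$ times: run a sweep with $p(k)\propto2^{z_k}$ on $A$, then increment $z_k$ for every $k\in A$ with $W_k>1000\varepsilon$.
3. Let $\tilde\mu_{j,k}$ be the median of the $\tau$ values of $U_{j,k}$.
4. If $K>1/\varepsilon$, set $\hat\mu_{j,k}=\tilde\mu_{j,k}$. Otherwise play each $k\in A$ for $\lceil1/(K\varepsilon^2)\rceil$ slots, obtaining sample means $Y_{j,k}$. Let $\hat\mu_{j,k}$ be the projection of $\tilde\mu_{j,k}$ onto $[Y_{j,k}-R,Y_{j,k}+R]$, where $R=2^{\tau/2}\varepsilon$.
5. Return $\hat\mu_k=\sum_j\alpha_j\hat\mu_{j,k}$ for $k\in A$.

**Algorithm 2: The contour elimination policy.** Play stops after $T$ slots.

1. Set $A_1=\mathcal K$. Let $B$ be the least positive integer with $4^B\ge T/(\sigma\ln K)$.
2. In phase $b=1,\dots,B$, run Algorithm 1 with inputs $A_b$, $2^{-b}$, and $\delta_b=4^{b-B-1}$. Set
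$$A_{b+1}=\Big\{k\in A_b:\hat\mu_k\ge\max_{i\in A_b}\hat\mu_i-2a2^{-b}\Big\}.$$
3. Play one arm of $A_{B+1}$ in all remaining slots.

*2) Regret Analysis:* We first show that one sweep gives a typical arm a small width, whether or not $\theta_*\in V_j$.

*Lemma 1:* If $I\sim p$ is independent of the sweep, then $\mathbb EW_I\le19\varepsilon$.

*Proof:* Fix $j$ and $\ell$. Add an imaginary block with arm $I$ to the $m_\ell$ blocks of level $\ell$. These $m_\ell+1$ blocks are i.i.d. Call a block *exposed* if some point lies outside its set (1) but inside the sets of the other $m_\ell$ blocks.

Choose one such point for each exposed block. On that block's arm, its own point has value at distance at least $r_\ell$ from $\bar X^j$. All other chosen points have values at smaller distance. The chosen points therefore form a $j$-isolated set, so at most $s_j$ blocks are exposed.

If the imaginary block is not exposed, its set contains $V_j$, and $w_{j,I}\le2r_\ell$. Exchangeability gives
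$$\Pr\{w_{j,I}>2r_\ell\}\le\frac{s_j}{m_\ell+1}\le\frac{s_j}{s}8^{-\ell}.$$
Since $w_{j,I}\le1$ and $8^{-L}\le\varepsilon$,
$$\mathbb Ew_{j,I}\le2r_0+\frac{s_j}{s}\left(\sum_{\ell<L}2r_{\ell+1}8^{-\ell}+8^{-L}\right)\le2\varepsilon+17\varepsilon\frac{s_j}{s}.$$
Multiply by $\alpha_j$ and sum over $j$. ∎

*Lemma 2:* Algorithm 1 plays only arms of $A$. It uses $O(\sigma\varepsilon^{-2}\ln(K/\delta))$ slots, arranged in $O(s\varepsilon^{-1}\ln(K/\delta))$ blocks. With probability at least $1-\delta$,
$$\max_{k\in A}|\hat\mu_k-\mu_k(\theta_*)|\le a\varepsilon.\tag{2}$$

*Proof:* A sweep has $\sum_\ell m_\ell=O(s/\varepsilon)$ blocks. Its length is at most
$$\sum_\ell m_\ell+\frac{\lceil s\rceil}{2\varepsilon^2}\sum_\ell2^{-\ell}\ln\big(2^{4\ell+18}\lceil s\rceil\big)=O(\sigma/\varepsilon^2).$$
Step 4 adds at most $1/\varepsilon$ blocks and $2/\varepsilon^2$ slots. This proves the cost bounds. For the accuracy, we omit the argument $\theta_*$.

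*Wide sweeps.* Call a sweep *wide for $k$* if $W_k>1000\varepsilon$. By Lemma 1 and Markov's inequality, a sweep multiplies $\sum_k2^{z_k}$ by at most $1.019$ in conditional expectation. Hence, after the last sweep,
$$\Pr\{\max_kz_k>\tau/8\}\le K(1.019\cdot2^{-1/8})^\tau\le Ke^{-\tau/16}.\tag{3}$$

*Invalid sweeps.* Call a sweep *invalid for $j$* if $\theta_*\notin V_j$. Given the past, Hoeffding's inequality bounds the probability of this by
$$\sum_\ell2m_\ell e^{-2n_\ell r_\ell^2}\le2^{-16}.$$
Call $j$ *bad* if more than $\tau/8$ sweeps are invalid for it. A union bound over sets of sweeps gives
$$\Pr\{j\text{ is bad}\}\le2^\tau(2^{-16})^{\tau/8}=2^{-\tau}.\tag{4}$$

*Medians.* Suppose that $\max_kz_k\le\tau/8$ and that $j$ is not bad. At least $\tau/2$ sweeps satisfy $|U_{j,k}-\mu_{j,k}|\ge|\tilde\mu_{j,k}-\mu_{j,k}|$. At least $\tau/4$ of them are neither invalid for $j$ nor wide for $k$. In those sweeps, $|U_{j,k}-\mu_{j,k}|\le w_{j,k}$. Therefore
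$$|\tilde\mu_{j,k}-\mu_{j,k}|\le\frac4\tau\sum_{\text{sweeps not wide for }k}w_{j,k}.$$
The range of this sum does not depend on $j$. Consequently, for every $k\in A$,
$$\sum_{j\text{ not bad}}\alpha_j|\tilde\mu_{j,k}-\mu_{j,k}|\le4000\varepsilon.\tag{5}$$

*Bad sub-rewards.* If $K>1/\varepsilon$, let $D=\sum_{j\text{ bad}}\alpha_j$. By (4), $\mathbb ED\le2^{-\tau}\le K^2\varepsilon2^{-\tau/2}$.

Otherwise let $e_{j,k}=(|Y_{j,k}-\mu_{j,k}|-R)_+$. Projection is nonexpansive, so
$$|\hat\mu_{j,k}-\mu_{j,k}|\le\min\{|\tilde\mu_{j,k}-\mu_{j,k}|,2R\}+e_{j,k}.$$
In this case put
$$D=2R\sum_{j\text{ bad}}\alpha_j+\sum_j\alpha_j\sum_{k\in A}e_{j,k}.$$
We have $(x-R)_+\le x^2/(4R)$ and $\operatorname{Var}Y_{j,k}\le K\varepsilon^2/4$. Hence
$$\mathbb ED\le2R\,2^{-\tau}+\frac{K^2\varepsilon^2}{16R}\le K^2\varepsilon2^{-\tau/2}.$$

In both cases, (5) implies that every arm has error at most $4000\varepsilon+D$. By (3) and Markov's inequality, (2) fails with probability at most $Ke^{-\tau/16}+K^22^{-\tau/2}\le\delta$. ∎

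*Theorem 1:* For every GGB model, the regret and the expected number of switches of Algorithm 2 are each at most
$$C\min\left\{\sqrt{\sigma T\ln K},\ \frac{\sigma\ln(K+T\Delta^2)}{\Delta}\right\}.$$

*Proof:* Imagine that all phases are completed, and count only the first $T$ slots. Let $F$ be the first phase in which (2) fails, with $F=\infty$ if there is none. For $b\le\min\{F,B+1\}$, the set $A_b$ contains an optimal arm, and all its arms have gap at most $8a2^{-b}$. The sets decrease, so every arm played after phase $F$ has gap at most $8a2^{-F}$.

Let $B'$ be the largest $b\le B$ with $8a2^{-b}\ge\Delta$. By Lemma 2, phases $b\le\min\{F,B'\}$ contribute regret
$$O\Big(\sigma\sum_{b\le B'}2^b(\ln K+B-b)\Big)=O\big(\sigma2^{B'}(\ln K+B-B')\big).\tag{6}$$
The slots following a failure $F\le B'$ contribute, in expectation, at most
$$8aT\sum_{b\le B'}\delta_b2^{-b}=O(T4^{-B}2^{B'})=O(\sigma2^{B'}\ln K).$$
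Now suppose $F>B'$. If $B'<B$, only the optimal arm survives phase $B'$. If $B'=B$, the remaining regret is $O(T2^{-B})=O(\sigma2^B\ln K)$. Thus (6) bounds the total regret.

By the block count in Lemma 2, (6) also bounds the number of switches through phase $B'$. More than one further switch requires $F\le B'$, which has probability $O(4^{B'-B})$. There are always $O(s2^B\ln K)$ switches in total. Hence (6) bounds their expectation as well.

It remains to simplify (6). If $T<\sigma\ln K$, the first claimed bound exceeds $T$. Otherwise $2^B\le2\sqrt{T/(\sigma\ln K)}$, and the first bound follows because (6) is $O(\sigma2^B\ln K)$.

For the second bound, use $2^{B'}\le8a/\Delta$. If $B'<B$, then also $2^{B'}>4a/\Delta$ and $4^B\le9T$, so $4^{B-B'}\le T\Delta^2$. ∎

A constant switching cost therefore changes both bounds by only a constant factor.

### C. Lower Bounds

All our lower bounds follow from one lemma. Consider $n$ groups of $M$ arms, with $nM\ge2$, and write $[M]=\{1,\dots,M\}$. Each $u\in[M]^n$ has a null environment $P_u$ and alternatives $P_{u,g}$, $g\in[n]$, with i.i.d. observations from each arm. Any additional arms have the same law in all environments.

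*Lemma 3:* Suppose that the following conditions hold.

1) Under $P_u$, the law of arm $(g,i)$ depends on $u$ only through $u_g$. Its KL divergence to a law $Q_{g,i}$, which does not depend on $u$, is at most $\kappa$.
2) The environment $P_{u,g}$ differs from $P_u$ only at arm $(g,u_g)$. There, the KL divergence of the null law to the alternative law is at most $\kappa$. Under $P_{u,g}$, this arm beats every other arm by at least $\Delta$.

There is an absolute $c_0>0$ such that, if $\kappa T\le c_0n\ln(2M)$, every policy has regret at least $\Delta T/4$ in some $P_{u,g}$.

*Proof:* Draw $u$ and $g$ independently and uniformly. Let $N$ count the plays of $(g,u_g)$, and put $x=\kappa T/n$. Under the null, $g$ is independent of the history, so group $g$ receives at most $T/n$ plays in expectation.

First suppose $x\le1/32$. If $n\ge2$, the null expectation of $N$ is at most $T/2$. If $n=1$, the expectation under the laws $Q_{1,i}$ is at most $T/M\le T/2$. Pinsker's inequality then bounds the null expectation by $T/2+T\sqrt{x/2}\le5T/8$. In either case, passing to the alternative adds at most $T\sqrt{x/2}\le T/8$. So $\mathbb EN\le3T/4$ under the alternative, as required.

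Now suppose $x>1/32$, and put $\lambda=1/(64\kappa)\le T/2$. Under the null, group $g$ is played more than $8T/n$ times with probability at most $1/8$. Stop the history just before this would happen. List the arms of group $g$ that have been played more than $\lambda$ times. The list has at most $512x$ members.

Compare this stopped history with the one obtained by giving group $g$ the laws $Q_{g,i}$. Their KL divergence is at most $8x$, and under the second law $u_g$ is independent of the list. Fano's inequality, in the form $P(E)\le(\mathrm{KL}(P\|Q)+\ln2)/\ln(1/Q(E))$, gives
$$\Pr\nolimits_{\rm null}\{u_g\text{ is listed}\}\le\frac{8x+\ln2}{\ln(M/(512x))}\le\frac18.$$
The last step holds for small $c_0$, because $1/32<x\le c_0\ln(2M)$ forces $M$ to be large. Hence $\Pr_{\rm null}\{N>\lambda\}\le1/4$.

The event $\{N>\lambda\}$ is determined after at most $\lambda$ observations of arm $(g,u_g)$. By Pinsker's inequality, its probability under the alternative is at most $1/4+\sqrt{\kappa\lambda/2}<1/2$. Outside this event, the regret is at least $\Delta T/2$. ∎

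The constructions below use step functions and independent Bernoulli sub-rewards. Changing each mean by at most $\zeta$ changes the law of the history by at most $JT\zeta$ in total variation. We may therefore add a sufficiently small slope to each function, making it strictly monotone, and keep half of the lower bound.

*Theorem 2:* Take any GGB model and any $j$ with $s_j\ge3$. There is a relabeling for which every policy has, at some parameter,
$$\mathsf{Reg}(T)\ge c\,\alpha_j\min\{T,\sqrt{s_jT}\}.$$

*Proof:* From a largest $j$-isolated set, select $n=\lceil s_j/2\rceil$ points $\theta_1,\dots,\theta_n$ that are isolated by distinct arms $k_1,\dots,k_n$. Choose monotone steps $h_{j,k_i}$ with
$$h_{j,k_i}(\mu_{j,k_i}(\theta_g))=\tfrac12+\varepsilon\mathbf 1\{i=g\},\qquad\varepsilon\le\tfrac14.$$
Make all other sub-functions equal to $1/2$. Lemma 3 applies with $M=1$, the null having all means $1/2$, $\kappa=6\varepsilon^2$, and $\Delta=\alpha_j\varepsilon$. Take the largest admissible $\varepsilon$ and add small slopes. ∎

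Since $\max_js_j\ge s$, Theorems 1 and 2 answer the question for every contour system with $s\ge3$. For fixed positive weights and $T\ge s$, the minimax regret of its hardest relabeling is $\sqrt{sT}$, up to a factor $O(\sqrt{\ln(2s)\ln K})$. The next theorem shows that $\ln K$ cannot be removed, even when $s\le2$.

*Theorem 3:* For integers $n\ge1$ and $K\ge2n$, there is a model with $J=2$, $\Theta\subset\mathbb R^n$, and $s\le2n$, in which every policy has worst-case regret at least
$$c\min\{T,\sqrt{nT\ln(K/n)}\}.$$

*Proof:* Let $M=\lfloor K/n\rfloor$, $\Theta=[0,M+1]^n$, and $\alpha_1=\alpha_2=1/2$. For $\varepsilon\le1/4$, give arm $(g,i)$ the sub-functions
$$\tfrac12+\varepsilon\mathbf 1\{\theta_g\ge i\}\qquad\text{and}\qquad\tfrac12+\varepsilon\mathbf 1\{\theta_g\le i\}.\tag{7}$$
Any remaining arms have constant sub-functions $1/2$. Proposition 1 gives $s\le2n$.

In $P_u$, set $\theta_g=u_g+1/2$ for every $g$. Then exactly one indicator in (7) equals one for each arm. In $P_{u,g}$, move coordinate $g$ to $u_g$. This changes only arm $(g,u_g)$, whose mean rises by $\varepsilon/2$. Lemma 3 applies with $Q_{g,i}$ a pair of fair coins and $\kappa=6\varepsilon^2$. Take the largest admissible $\varepsilon$. ∎

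*Corollary 1:* In each statement, take the worst case over the indicated models.

1) For scalar models satisfying [1, Assumption 1] with unrestricted constants, the minimax regret is $\Theta(\min\{T,\sqrt{T\ln K}\})$. The same holds for models with common contours in any dimension.
2) For the same scalar models, if only the total reward is observed, it is $\Theta(\min\{T,\sqrt{KT}\})$.
3) For $K\ge3$, $\Theta=[0,1]^2$, and two coordinatewise monotone sub-functions per arm whose contours are straight and transversal, it is $\Theta(\min\{T,\sqrt{KT}\})$.

*Proof:* Statement 1 follows from Theorems 1 and 3 with $n=1$. To meet [1, Assumption 1], interpolate (7) linearly between multiples of $1/2$, rescale $\Theta$, and add small slopes.

For statement 2, take $\theta=u$ in the same construction. The sum $X^1+X^2$ has the same law on all arms except $u$, so Lemma 3 applies with $K$ groups of one arm.

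Statement 3 follows from Proposition 1-2) and Theorem 2, using equal weights and one further direction for the second sub-function. The upper bound $O(\sqrt{KT})$ holds for all bandits with rewards in $[0,1]$ [23]. ∎

### D. Arbitrarily Varying Parameters

*1) Model and Algorithm:* Assume common contours. Let $\theta_1,\dots,\theta_T$ be any sequence fixed in advance, and suppose that the values $\mu_{j,I_t}(\theta_t)$ are observed exactly. Regret is now measured against the best fixed arm in hindsight.

Round all sub-functions down to multiples of $1/T$, which changes the regret by at most one. Then
$$1-\mu_{j,k}(\theta)=\frac1T\sum_{y=1}^T\mathbf 1\{\theta\in S_{j,k,y}\},\qquad S_{j,k,y}=\{\mu_{j,k}<y/T\}.$$
For each $j$, these sets form two nested families, according to whether $\mu_{j,k}$ increases or decreases with $\varphi_j$. Constant sub-functions count as increasing.

**Algorithm 3: The contour smoothing policy.** Put $\rho=(\ln K/T)^{1/3}$. In slot $t$:

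1. Draw $I_t$ from $p_t(k)\propto\exp(-\rho^2\sum_{t'<t}\hat L_{k,t'})$.
2. For each nested family, lay out adjacent intervals starting from $0$, in increasing order of inclusion. The set $S_{j,k,y}$ receives an interval of length $p_t(k)/T$, *owned* by arm $k$. On this interval let $f=\mathbf 1\{\theta_t\in S_{j,k,y}\}$. Set $f=0$ on the negative axis.
3. The feedback reveals $f$ on the intervals owned by $I_t$. For each family, compute
$$\hat f(x)=\frac1{\rho\,p_t(I_t)}\int_{x-\rho}^xf(z)\mathbf 1\{I_t\text{ owns }z\}\,dz.$$
4. For each $j$, average $\hat f$ over the intervals owned by $k$. Let $\hat L_{k,t}$ be the sum of these averages with weights $\alpha_j$.

*2) Regret Analysis:*

*Theorem 4:* Algorithm 3 has regret at most $\frac52T^{2/3}(\ln K)^{1/3}+1$. For large $T$ and $\sqrt T\le K\le e^T$, this order is optimal, even with $J=1$ and a scalar parameter.

*Proof:* Condition on the past. The function $f$ is a nondecreasing step, and $\mathbb E\hat f(x)$ is its average over $[x-\rho,x]$. Hence $\mathbb E\hat f\le f$, and $\int(f-\mathbb E\hat f)\le\rho/2$ for each family. Writing $L_{k,t}=1-\mu_k(\theta_t)$, we obtain
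$$\mathbb E\hat L_{k,t}\le L_{k,t},\qquad\sum_kp_t(k)(L_{k,t}-\mathbb E\hat L_{k,t})\le\rho.\tag{8}$$
Let $v_k\le p_t(k)$ be the length owned by $k$ in $[x-\rho,x]$. Then
$$\mathbb E\hat f(x)^2\le\sum_k\frac{v_k^2}{\rho^2p_t(k)}\le\frac1\rho.$$
Jensen's inequality gives $\mathbb E\hat L_{k,t}^2\le1/\rho$.

For nonnegative losses and every arm $k$, exponential weights with rate $\rho^2$ satisfy [24, Sec. 3.1]
$$\sum_{t,i}p_t(i)\hat L_{i,t}-\sum_t\hat L_{k,t}\le\frac{\ln K}{\rho^2}+\frac{\rho^2}2\sum_{t,i}p_t(i)\hat L_{i,t}^2.$$
Taking expectations and using (8) bounds the rounded regret by $\rho T+\rho T/2+\rho T$.

For the lower bound, let
$$\mu_k(\theta)=\tfrac12\mathbf 1\{\theta\ge-k\}+\tfrac12\mathbf 1\{\theta\ge k\}.\tag{9}$$
Put $n=\lceil C(T/\ln K)^{1/3}\rceil$, $M=\lfloor K/n\rfloor$, and $\varepsilon=1/(8n)$. Identify $(g,i)$ with arm $(g-1)M+i$, and let $k_g=(g-1)M+u_g$.

In $P_u$, draw the $\theta_t$ independently. Place mass $1/4$ at each of $0$ and $\pm(K+1)$. For every $g$, place mass $\varepsilon$ at each of $k_g$ and $-k_g-1/2$. Arm $(g,i)$ then returns each of $0$ and $1$ with probability
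$$\tfrac14+\varepsilon(n-g+\mathbf 1\{u_g\ge i\}),$$
and otherwise returns $1/2$. Every arm has mean $1/2$.

In $P_{u,g}$, move the atom at $-k_g-1/2$ to $-k_g$. Only the law of arm $k_g$ changes, and its mean rises by $\varepsilon/2$. All outcomes have probability at least $1/4$, so the bound $\mathrm{KL}\le\chi^2$ allows $\kappa=24\varepsilon^2$.

For large $T$ we have $M\ge K^{1/4}$. Thus Lemma 3 applies when $C$ is large, and gives regret at least $\varepsilon T/8=\Omega(T^{2/3}(\ln K)^{1/3})$. Some fixed parameter sequence attains this average. ∎

*Remark 1:* Exact observations are essential here. In (9), let $\theta_t$ equal each of $u$ and $-u$ with probability $2\varepsilon$, and equal $0$ otherwise. Arm $k$ then has mean $1/2+\varepsilon\mathbf 1\{k=u\}$. With Bernoulli observations, Lemma 3 gives regret $\Omega(\min\{T,\sqrt{KT}\})$.

## IV. Application to Cellular Coverage Optimization

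Let arm $k$ be the transmit power $P_k$. Measurement point $j$ has an unknown gain $G_j>0$ from the small base station and an unknown received macrocell power $P_{m,j}$. Take $\theta=(G_j,P_{m,j})_{j\le J}$. This description needs neither the circular coverage area nor the pathloss formula used in [1].

Each point reports whether its signal-to-interference-plus-noise ratio reaches a target $\gamma$, and the reward is a weighted fraction of positive reports. Let $\xi_j$ be the shadowing on the small-cell link and $N_0$ the noise power. An intended user reports success exactly when
$$\xi_jP_k\ge\varphi_j(\theta)=\gamma(P_{m,j}+N_0)/G_j.$$
A macrocell user reports success exactly when
$$\xi_jP_k\le\varphi_j(\theta)=(P_{m,j}/\gamma-N_0)/G_j.$$
For any known shadowing law, each success probability is monotone in $\varphi_j$, so the model has common contours.

In a fixed deployment with shadowing independent across slots, Theorem 1 bounds both the regret and the number of power changes by $O(\sqrt{T\ln K})$. There are $2J$ unknowns, yet the bound does not depend on $J$. Each $V_j$ is described by an interval of values of $\varphi_j$, so a sweep needs only one-dimensional inversions.

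If users move or the shadowing law is unknown, absorb $\xi_j$ into a time-varying gain. The reports are then exact monotone functions of $\varphi_j(\theta_t)$. Theorem 4 gives regret $O(T^{2/3}(\ln K)^{1/3})$ against the best fixed power, for any channel sequence that does not depend on the chosen powers.

## V. Conclusion

The contour number determines, up to logarithms and a factor depending on the weights, what the contours of a GGB model guarantee. When the arms share their contours, separately observed sub-rewards give the full-information minimax rate, whatever the dimension and the number of sub-rewards.

For large $s$ and $K\ge s^2$, a factor $\sqrt{\ln s}$ still separates Theorems 1 and 3. It also remains open whether one policy can attain our worst-case bound together with the bounded regret of [1] whenever the Hölder conditions hold.
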